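# The Price of Linearity in Marginalizable Density Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor networks, probabilistic circuits and the marginalizable density model approximator (MDMA) obtain exact marginals by combining products of univariate functions linearly. It is natural to hope that a better tensor decomposition would make such models much more expressive. We show that they already fail on Gaussians. Unless NP has polynomial-size circuits, there are sparse Gaussians of bounded condition number that no efficiently contractible tensor approximates, even at total variation distance $1-1/\mathrm{poly}(d)$. The tensor may have negative or complex entries, and the contraction algorithm is arbitrary. We then treat every sparse Gaussian factor model with a sufficiently large polynomial signal-to-noise ratio. If satisfiability needs circuits of size $2^{n^{\Omega(1)}}$, the cost of approximating such a model is governed by its treewidth, and the hierarchical Tucker construction of the MDMA is optimal up to a quasi-polynomial. Hardness also holds for almost every dense factor model. Finally, we prove unconditionally that a tensor which fits one Gaussian on a bounded-degree graph fits every binary Markov random field with bounded interactions on that graph.

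## 1 Introduction

Many uses of a probability density require integrating out some of its variables. The usual way to make this cheap is to write the density as a linear combination of products of univariate functions. The coefficients form a tensor, and each integral becomes a contraction of that tensor with one vector per variable. Gilboa, Pakman and Vatter [1] follow this route with the MDMA, which joins univariate neural networks through a nonnegative hierarchical Tucker decomposition.

The MDMA is a universal approximator, but it trails normalizing flows on the higher-dimensional benchmarks of [1]. Its authors identify linearity as the main limitation and suggest that new decompositions could improve expressivity while keeping the linear form. There are many candidates, including signed weights, squared circuits, networks with loops and determinants. A lower bound for one of these formats leaves the others open.

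In this work, we prove lower bounds for all of them at once. We assume only that the tensor can be contracted by some algorithm. Our targets are Gaussians, whose marginal and conditional densities are available in closed form. We obtain four results.

1. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, some sparse Gaussians of bounded condition number have no linear approximation of polynomial cost (Theorem 1).
2. For every sparse loading matrix, at high signal-to-noise ratio, treewidth bounds the optimal cost from both sides. The upper bound is attained by an MDMA (Theorem 2).
3. Almost every low-rank-plus-noise covariance is hard as well (Theorem 3).
4. A tensor that fits a single Gaussian on a graph can be reused, unchanged, for all binary Markov random fields with bounded interactions on that graph (Theorem 4).

The first three results are inequalities involving the circuit complexity of satisfiability. They give superpolynomial bounds only under a complexity assumption, and Section 3.3 explains why some assumption is needed. The fourth is unconditional.

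Section 2 discusses earlier work, Section 3 states the results, and Section 4 describes their limits. All proofs are in Appendix A.

## 2 Related work

The closest result is due to Broadrick, Agarwal, Van den Broeck and Bläser [2]. They observe that multilinear circuits can integrate any product of univariate weights, a task that can be harder than marginalization. They deduce that a certain affine Boolean function has tractable marginals but no small uniform circuit for its multilinear polynomial, unless $\mathrm{FP}=\#\mathrm P$. We start from the same observation. Their theorem concerns exact representation, and its reduction uses events of exponentially small probability, on which an approximation may be arbitrarily wrong.

Unconditional lower bounds are known for particular formats. Martens and Medabalimi [3] treat nonnegative decomposable circuits, and Le [4] obtains bounds for such circuits at any fixed total variation error below one. The targets in both works can be integrated using determinants, so these bounds do not address linearity itself. Leland and Choi [5] give approximate lower bounds for deterministic circuits. They also show that constructing a tractable approximation to an input distribution is NP-hard, using targets whose own marginals are hard.

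For Gaussians, Rohrbach et al. [6] and Manabe and Sano [7] bound tensor train and tree network ranks when the off-diagonal blocks have low rank or are weak. Treewidth is known to govern inference with worst-case potentials [8, 9] and exact compilation into specific circuit classes [10]. In Theorem 2 the distribution is fixed, approximation is allowed, and the format is unrestricted.

Our reduction uses short probabilistically checkable proofs [11, 12] on a constraint graph that does not depend on the instance, as in Feige and Jozeph [13]. It routes this graph by the method of Marx [9]. Its random keys resemble the wire labels of garbled circuits [14]. Theorem 3 is analogous to the vertex-minor universality of random graphs [15]. Theorem 4 is in the spirit of universal spin models [16], and its proof averages over symmetries, as Gour and Wallach [17] do for quantum states.

## 3 Linear Density Models

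### 3.1 Notations

We write $[m]=\{1,\dots,m\}$, identify distributions with their densities, and put $f(K)=\int_K f$ for a set $K$.

**Definition 1 (Linear model).** A *linear model* with core $A\in\mathbb C^{m\times\cdots\times m}$ is a real-valued function
$$
f(x)=\sum_{i\in[m]^d}A_{i_1,\dots,i_d}\prod_{j=1}^d\varphi_{i_j,j}(x_j),
$$
where the *leaves* $\varphi_{i,j}:\mathbb R\to\mathbb C$ satisfy $\|\varphi_{i,j}\|_1\le1$. It has *cost* at most $T$ if $dm\le T$, $\sum_i|A_i|\le2^T$, and the following holds for every $b$. Some Boolean circuit of size $(T+b)^{c_0}$, given vectors $z_j\in\mathbb C^m$ with $b$-bit entries of modulus at most one, returns $\langle A,z_1\otimes\cdots\otimes z_d\rangle$ to within $2^{-b}$.

Here $c_0\ge3$ is an arbitrary constant, fixed throughout. The leaves are not charged for and need not be computable.

An arithmetic circuit for the contraction gives polynomial cost if it has polynomial size, polynomial degree in its inputs and constants, and constants of magnitude at most $2^{\mathrm{poly}(d)}$. This covers the MDMA, signed decomposable circuits, squares of structured circuits, efficiently contractible tensor networks and determinantal models.

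**Definition 2 (Fit).** For $\delta\in(0,1]$, a function $f$ *$\delta$-fits* a density $\gamma$ if $\int\min(f,\gamma)\ge\delta$ and $\|f\|_1\le2/\delta$.

This holds if $f$ is a density with $\mathrm{TV}(f,\gamma)\le1-\delta$. It also holds for any real $f$ with $\|f-\gamma\|_1\le1-\delta$.

For a matrix $B\in\mathbb R^{E\times V}$ and $\tau\ge1$, let $\gamma_{B,\tau}$ be the law, in dimension $d=|V|+|E|$, of
$$
X_v\sim\mathcal N(0,\tau^2)\quad(v\in V),\qquad X_e=Z_e-\sum_vB_{ev}X_v\quad(e\in E). \tag{1}
$$
The $X_v$ and the standard normal variables $Z_e$ are independent. The graph $G(B)$ on $V$ joins two vertices when some row of $B$ is nonzero at both.

Finally, $\mathrm{sat}(n)$ is the size of the smallest Boolean circuit deciding satisfiability of 3-CNF formulas with $n$ clauses. It is polynomially bounded if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$.

### 3.2 The well-conditioned case

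Let $B$ be the incidence matrix of a bounded-degree multigraph, so that $X_{uv}=Z_{uv}-X_u-X_v$, and let $\tau$ be constant. The covariance and the precision matrix then have bounded norm and boundedly many nonzero entries per row.

**Theorem 1.** *There are constants $\tau,C$ and, for every large $n$, an explicit multigraph of uniformly bounded degree, with incidence matrix $B_n$ and dimension $n\le d\le n\log^Cn$, such that the following holds. If a linear model of cost $T$ $\delta$-fits $\gamma_{B_n,\tau}$, then*
$$
T/\delta\ \ge\ \mathrm{sat}(n)^{1/C}.
$$

The theorem also bounds expected test log-likelihood. Densities satisfy $\int\min(f,\gamma)\ge\frac12e^{-\mathrm{KL}(\gamma\|f)}$, so
$$
\mathrm{KL}(\gamma_{B_n,\tau}\|f)+\log(2T)\ \ge\ C^{-1}\log\mathrm{sat}(n).
$$

The target is a product density composed with one nonnegative triangular layer. This is the nMDMA of [1] with width one, identity activation and Gaussian factors. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no tensor decomposition can replace that layer at polynomial cost.

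The proof encodes a constraint satisfaction problem in a product of univariate weights. Each possible value of each variable receives an independent random key. The weight of an edge favors the sums of keys that its constraint allows. If a solution exists, its keys are distributed like a sample from the target, so even a poor approximation gives them mass. If no solution exists, every point of $\mathbb R^d$ needs many coincidences among the keys to receive weight. It then does not matter where the approximation puts its errors.

### 3.3 The sparse case

When $\tau$ is polynomially large, the structure of $B$ can be arbitrary.

**Theorem 2.** *For every $s$ there is a constant $C$ with the following property. Let $B$ have at most $s$ nonzero entries per row, each of absolute value in $[1/d,1]$, and let $k$ be the treewidth of $G(B)$.*

*(i) If $k$ is large enough and $\tau\ge d^C$, every linear model of cost $T$ that $\delta$-fits $\gamma_{B,\tau}$ satisfies*
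$$
T\tau/\delta\ \ge\ \mathrm{sat}\big(\lfloor k/\log^Ck\rfloor\big)^{1/C}.
$$

*(ii) For all $\tau\ge1$ and $\varepsilon\in(0,1)$, some hierarchical Tucker MDMA of width at most $(2d\tau/\varepsilon)^{3(k+1)}$, on a binary tree adapted to $B$, is within total variation distance $\varepsilon$ of $\gamma_{B,\tau}$.*

Take $\tau=d^C$ and suppose that $\mathrm{sat}(n)\ge2^{n^a}$ for some $a>0$ and all large $n$. If any linear model of cost $T$ achieves even a $(1/T)$-fit, then (i) gives $k\le\mathrm{polylog}\,T$. By (ii), an MDMA of width $2^{\mathrm{polylog}(T/\varepsilon)}$ achieves error $\varepsilon$. On these targets, all other decompositions are therefore at most quasi-polynomially better than the nonnegative trees of [1].

A familiar example is an $N\times N$ table whose entries are a row effect plus a column effect plus noise, modeled jointly with the effects. Its graph $K_{N,N}$ has treewidth $N$. At $\tau=d^C$, it has no linear approximation of polynomial cost unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

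The approximation in (ii) can also be written with $m=\mathrm{poly}(d\tau/\varepsilon)$, with a contraction that sums exponentially many easily computed terms. An unconditional superpolynomial lower bound, valid for every $c_0$, would thus show that $\#\mathrm P$ has no polynomial-size circuits.

### 3.4 The dense case

The next result concerns probabilistic principal component analysis, where the factors are hidden and the loadings are generic.

**Theorem 3.** *There is a constant $C$ with the following property. Let $d\ge2r$, and let $L\in\mathbb R^{d\times r}$ have independent standard normal entries. With probability tending to one as $r\to\infty$, for all $\tau\ge r^2$, every linear model of cost $T$ that $r^{-1/20}$-fits $\mathcal N(0,\tau^2LL^\top+I)$ satisfies*
$$
T\ \ge\ \mathrm{sat}\big(\lfloor r^{1/20}\rfloor\big)^{1/C}.
$$

The proof shows that, among the exponentially many conditionals of a random factor model, one is close to the Gaussian of Theorem 1.

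### 3.5 Universality of the Gaussian

The last result does not refer to cost, precision or complexity classes.

**Theorem 4.** *Let $B$ be the incidence matrix of a graph $(V,E)$ of maximum degree $\Delta\ge1$. Let $\beta\ge0$, $\eta\in(0,1)$, $q=1+\lceil(2e^\beta)^\Delta\rceil$ and $\tau\ge6q^{\Delta+1}\log(4d/\eta)$. Suppose a linear model with core $A$ satisfies $\|f-\gamma_{B,\tau}\|_1\le\varepsilon$. Then for every distribution*
$$
P(\sigma)\propto\prod_{uv\in E}\psi_{uv}(\sigma_u,\sigma_v),\qquad\sigma\in\{0,1\}^V,\quad e^{-\beta}\le\psi_{uv}\le1,
$$
*there are vectors $z_v(0),z_v(1),z_e\in\mathbb C^m$ such that*
$$
\sum_\sigma\Big|\Big\langle A,\bigotimes_{v\in V}z_v(\sigma_v)\otimes\bigotimes_{e\in E}z_e\Big\rangle-P(\sigma)\Big|\le\varepsilon+\eta.
$$
*The vectors are nonnegative if the leaves of $f$ are.*

For fixed $\Delta,\beta,\eta$, the smallest admissible $\tau$ gives condition number $O(\log^2d)$. A core that fits this one Gaussian fits, after a change of leaves, every spin glass with such interactions on the graph. Consequently, a lower bound for approximating any of these fields in a given format is also a lower bound for the Gaussian, provided the format is closed under changing and summing out leaves.

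## 4 Discussion

Under standard assumptions, the limitation identified in [1] belongs to the linear form itself. On sparse factor models with strong signals, the hierarchical Tucker construction is already close to the best possible. An architecture that represents all Gaussians efficiently must therefore give up the ability to integrate arbitrary product weights. Gaussians show that it can do so and still keep closed-form marginal and conditional densities.

Several questions remain. The condition number in Theorem 1 is a large constant, and we do not know what happens when it is close to one. Theorem 2 needs a polynomial signal-to-noise ratio, and treewidth cannot be the right parameter when correlations are very weak. Gaussians also lack closed-form distribution functions, so our results do not separate linear models from models with exact probabilities for all boxes.

# Supplementary Material

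## A Proofs

### A.1 The reduction from satisfiability

Throughout this section, $n$ is sufficiently large.

#### A.1.1 A fixed constraint graph

**Proposition 1.** *There are constants $\Delta$ and $\alpha\in(0,1]$, a finite alphabet $\Sigma$, and explicit multigraphs $H_n$ with the following properties. The multigraph $H_n$ has no loops or isolated vertices, has degree at most $\Delta$, and has $h$ edges, where $n\le h\le n\,\mathrm{polylog}\,n$. A formula $F$ with $n$ clauses can be mapped in polynomial time to relations $R_{yy'}\subseteq\Sigma^2$ on the edges of $H_n$. If $F$ is satisfiable, all the relations can be satisfied together. Otherwise every assignment violates at least $\alpha h$ of them.*

*Proof.* We use the short assignment testers of [11, Section 9], which build on [12]. These turn a circuit of size $N$, in polynomial time, into $N\,\mathrm{polylog}\,N$ binary constraints over a fixed alphabet, whose variables include the input bits. Every accepted input extends to a satisfying assignment. An assignment whose input part is at relative distance $\rho$ from all accepted inputs violates an $\Omega(\rho)$ fraction of the constraints.

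Let $\mathrm{Enc}$ encode formulas by a systematic code of length $\ell=\Theta(n\log n)$ and constant relative distance $2\rho$, with linear-size encoding circuits [18]. Consider the circuit that accepts a pair of strings when the first is $\mathrm{Enc}(F')$ for some formula $F'$ and the second, of length $3n\le\ell$, satisfies $F'$. With sorting networks to look up variables, it has size $n\,\mathrm{polylog}\,n$.

Apply the tester to this circuit, and duplicate all constraints equally until there are $h_0\ge\ell$ of them. Attach $\lceil h_0/\ell\rceil$ pendant edges to each bit of the first string. Their relations require that bit to agree with $\mathrm{Enc}(F)$. The graph does not depend on $F$, and its constraints can be satisfied when $F$ is satisfiable.

Suppose $F$ is unsatisfiable. An assignment that differs from $\mathrm{Enc}(F)$ in at least $\rho\ell$ bits violates at least $\rho h_0$ pendant constraints. Any other assignment is at relative distance at least $\rho/2$ from all accepted inputs, so it violates $\Omega(h_0)$ constraints of the tester.

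Finally, replace each vertex by an expander of equality constraints [19]. This depends only on the graph, bounds the degree, and changes the size and the gap by constant factors. Any remaining loops are equalities and can be deleted, as can isolated vertices. ∎

#### A.1.2 Random product weights

Let $B$ have at most $s$ nonzero entries per row and at most $D$ per column, and write $\gamma=\gamma_{B,\tau}$. An *embedding of congestion $c$* maps each vertex $y$ of $H_n$ to a vertex $\iota(y)\in V$, and each edge $yy'$ to a path in $G(B)$ from $\iota(y)$ to $\iota(y')$, with at most $c$ paths through any vertex. The map $\iota$ need not be injective, and a path may be a single vertex.

Fix an embedding and a formula $F$. A *label* of $v\in V$ assigns to each path through $v$ a pair in the relation of the corresponding edge. Whenever $\iota(y)=v$, we require the pairs for the edges at $y$ to give $y$ the same value. Each vertex has at most $Q=|\Sigma|^{2c}$ labels, and a vertex on no path has exactly one.

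For a row $e$, let $\mathcal R_e$ be the set of tuples of labels, one for each vertex in the support of $e$, in which any two labels agree on the paths they share. If $F$ is satisfiable, some labeling $\sigma^*$ of $V$ restricts to an element of every $\mathcal R_e$.

Let $p$ be the law of $\lfloor X_v\rfloor$, so that $0<p(j)\le1/\tau$ for all integers $j$. For each vertex $v$ and each of its labels $a$, draw an independent *key* $t_v(a)\sim p$. Define
$$
g_v(x)=\frac{\mathbf 1[\lfloor x\rfloor\text{ is a key of }v]}{p(\lfloor x\rfloor)},\qquad
g_e(x)=\max_{a\in\mathcal R_e}w\Big(x+\sum_vB_{ev}t_v(a_v)\Big),
$$
and put $g(x)=\prod_{j\in V\cup E}g_j(x_j)$. An empty maximum is zero. The window $w$ is one of
$$
w_1(x)=2^{-|\lfloor x\rfloor|}\,\mathbf 1\big[|\lfloor x\rfloor|\le6d\big],\qquad w_2(x)=\mathbf 1\big[|x|\le2d\big].
$$
Let $\zeta\le1$ be the supremum of $\mathbb E_{t\sim p}\,w(x+B_{ev}t)$ over $x\in\mathbb R$ and nonzero entries $B_{ev}$.

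**Proposition 2.** *There is a constant $C_1=C_1(s)$ such that, if $F$ is unsatisfiable, then for every $x\in\mathbb R^d$,*
$$
\mathbb E_t\,g(x)\le\sum_{j\ge\alpha h/c}\varrho^{\,j},\qquad\text{where }\ \varrho=C_1^{\,c}\,D\,\frac dh\,\zeta^{1/s}.
$$

*Proof.* Suppose $g(x)>0$. Choose labels $\sigma_v$ with $t_v(\sigma_v)=\lfloor x_v\rfloor$, and a maximizing tuple $a^e\in\mathcal R_e$ for each row. Let $\Pi$ be the set of pairs $(v,a^e_v)$ with $a^e_v\ne\sigma_v$, and put $j=|\Pi|$.

Choose a minimal set $E'$ of rows whose tuples cover $\Pi$. Then $|E'|\ge j/s$. By minimality, each row of $E'$ has a *private* pair of $\Pi$ that appears in no other row of $E'$. Call $(\sigma,\Pi,E',(a^e)_{e\in E'})$ a *certificate*.

Since $w\le1$, the value $g(x)$ is at most the sum, over all certificates that can arise, of
$$
\prod_v\frac{\mathbf 1[t_v(\sigma_v)=\lfloor x_v\rfloor]}{p(\lfloor x_v\rfloor)}\ \prod_{e\in E'}w\Big(x_e+\sum_vB_{ev}t_v(a^e_v)\Big). \tag{2}
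$$
Select one private pair for each row of $E'$. Its key occurs in only one factor of (2), so integrating these keys first gives at most $\zeta^{|E'|}$. The product over $v$ has expectation one. Hence (2) has expectation at most $\zeta^{j/s}$.

It remains to bound $j$ from below and to count certificates. Let $U$ be the set of vertices appearing in $\Pi$, so $|U|\le j$. Consecutive vertices $u,v$ of a path lie in a common row $e$. If both are outside $U$, then $\sigma_u=a^e_u$ and $\sigma_v=a^e_v$, so these labels agree on that path.

Give each vertex $y$ of $H_n$ the value specified by $\sigma_{\iota(y)}$. This assignment satisfies every edge whose path avoids $U$. At most $cj$ paths meet $U$, so Proposition 1 gives
$$
cj\ge\alpha h. \tag{3}
$$

For a given $j$, we count as follows.

- By (3), the number of sets $\Pi$ is at most $\binom{dQ}{j}\le(3dQc/\alpha h)^j$.
- The rows of $E'$ and their tuples can be listed by their selected private pairs. This gives at most $(2DQ^s)^j$ choices.
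- The visits to $U$ cut the paths into at most $h+2cj$ segments, counting each visit as a segment. The labeling $\sigma$ assigns a single pair to each segment. By (3), this gives at most $|\Sigma|^{2(h+2cj)}\le Q^{(2+1/\alpha)j}$ choices.

The product of the three bounds is at most $(C_1^{\,c}Dd/h)^j$. ∎

#### A.1.3 From weights to circuits

The *pieces* of a vertex coordinate are the intervals $[j,j+1)$, $j\in\mathbb Z$. The pieces of a row coordinate $e$ are the maximal intervals on which $g_e$ is constant. Let $\mathrm{Box}(x)$ be the product of the pieces containing $x$.

For satisfiable $F$, the *planted experiment* draws $X\sim\gamma$, sets $t_v(\sigma_v^*)=\lfloor X_v\rfloor$, and draws the remaining keys independently from $p$. The keys then have exactly the same joint law as before.

**Proposition 3.** *Suppose $h\le d$ and $c=O(\log d)$, and suppose some $\theta\in[2^{-15d},1]$ satisfies the following.*

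*(a) For satisfiable $F$, the planted experiment gives $g(X)\,\gamma(\mathrm{Box}(X))\ge\theta$ with probability at least $1-2^{1-d}$.*

*(b) For unsatisfiable $F$, we have $\mathbb E_t\,g(x)\le\theta2^{-h}$ for all $x$.*

*If a linear model $f$ of cost $T$ $\delta$-fits $\gamma$, then $\mathrm{sat}(n)\le(T\tau/\delta)^{O(1)}$.*

*Proof.* If $2^h\le(d\tau/\delta)^5$, exhaustive search suffices, because $n\le h$ and $d\le T$. Assume the opposite inequality. In particular, $\delta\ge2^{-d/5}$.

*The test.* Draw the keys, and reject if one exceeds $\tau d$ in absolute value. There are polynomially many keys, so this has probability at most $2^{-d}$. Obtain $\tilde g_j$ by multiplying $g_j$, on each of its pieces, by an independent uniform complex phase. Compute
$$
S=\int f(x)\prod_j\tilde g_j(x_j)\,dx.
$$
Accept if $|S|\ge\theta\delta/4$ and reject if $|S|\le\theta\delta/8$. Either answer is allowed in between.

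*Unsatisfiable formulas.* By (b), $\mathbb E|S|\le(2/\delta)\theta2^{-h}$. Markov's inequality bounds the acceptance probability by
$$
16\cdot2^{-h}\delta^{-2}\le16\,\delta^3(d\tau)^{-5}. \tag{4}
$$

*Satisfiable formulas.* Consider any countable partition of $\mathbb R^d$, and let $\mu$ be the total $\gamma$-mass of its cells $K$ with $f(K)<\frac\delta2\gamma(K)$. Then
$$
(1-\delta/2)\,\mu\le\int(\gamma-f)_+\le1-\delta,
$$
so $\mu\le1-\delta/2$.

In the planted experiment, fix the keys that are not planted. The planted keys, and hence the pieces, are then functions of $(\lfloor X_v\rfloor)_{v\in V}$. The possible sets $\mathrm{Box}(X)$ therefore partition $\mathbb R^d$. Apply the preceding bound to this partition and use (a). With probability at least $\delta/2-3\cdot2^{-d}\ge\delta/4$, the keys are in range and
$$
g(X)\,f(\mathrm{Box}(X))\ge\theta\delta/2. \tag{5}
$$

Fix keys for which this happens for some $X$. The quantity $S$ is a polynomial in the phases, with one monomial for each box, and the left side of (5) is one of its coefficients. For a uniform phase $\xi$, Jensen's formula gives $\mathbb E\log|a\xi+b|\ge\log|a|$. Applying this in turn to the $d$ phases of that monomial, as in [20], yields
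$$
\mathbb E\log|S|\ge\log(\theta\delta/2).
$$

Keys in range satisfy $1/p(t)\le3\tau e^{(d+1)^2/2}$. Thus $|S|\le S_{\max}:=(2/\delta)(3\tau e^{(d+1)^2/2})^d$. If $\pi$ is the probability that $|S|\ge\theta\delta/4$, then
$$
\log(\theta\delta/2)\le\pi\log S_{\max}+(1-\pi)\log(\theta\delta/4).
$$
This gives $\pi\ge\log2/\log(4S_{\max}/\theta\delta)=\Omega(1/(d^3\tau))$. The test therefore accepts with probability $\Omega(\delta/(d^3\tau))$, which is more than twice (4).

*Implementation.* For keys in range, the breakpoints of $g_j$ lie in a fixed set of size $\mathrm{poly}(d\tau)$, since $s$ is constant. Store the order of these points, and the integral of each leaf between consecutive points, in the circuit. There are $\mathrm{poly}(d)$ labels and tuples, since $c=O(\log d)$. The circuit can thus form the vectors $z_j=(\int\varphi_{i,j}\tilde g_j)_{i\in[m]}$, and $S=\langle A,z_1\otimes\cdots\otimes z_d\rangle$.

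Rescale the vectors so that their entries have modulus at most one. Changing the entries by $2^{-b}$ within the unit disk changes the contraction by at most $d\,2^{T-b}$. Hence $b=\mathrm{poly}(T\tau)$ bits suffice for the integrals, the phases and the contraction. They also suffice to sample the keys with total variation error $2^{-d}/\tau^5$, which is negligible compared with the gap between the acceptance probabilities.

Repeat the test $\mathrm{poly}(d\tau/\delta)$ times and threshold the number of acceptances. The error probability falls below the reciprocal of the number of formulas, so some fixed choice of random bits is correct for all of them. ∎

### A.2 Proof of Theorem 1

Let $B_n$ be the incidence matrix of $H_n$, and embed each edge as itself. Then $s=2$, $c=D=\Delta$ and $h\le d\le3h$. Take $w=w_1$ and $\theta=2^{-15d}$. We check the two conditions of Proposition 3.

Since $\sum_{j\in\mathbb Z}2^{-|j|}=3$, we have $\zeta\le3/\tau$. Thus $\varrho=O(\tau^{-1/2})$ in Proposition 2. For a large enough constant $\tau$,
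$$
\mathbb E_t\,g(x)\le2\varrho^{\alpha h/\Delta}\le2^{-46h}\le\theta2^{-h}.
$$
This is (b).

For (a), write $K_j=\lfloor X_j\rfloor$. For $e=uv$ put $Y_e=K_e+K_u+K_v$, and let $\omega(Y)=\prod_e2^{-|Y_e|}$. We have $|Y_e|\le|Z_e|+3$ and $\mathbb E\,2^{|Z_e|+3}\le32$. Markov's inequality gives
$$
\mathbb P\big[\omega(Y)<2^{-6d}\big]\le2^{-d}.
$$
Let $p(\cdot\mid K_V)$ be the conditional mass function of $Y$. Since $\omega$ sums to at most $3^d$,
$$
\mathbb P\big[p(Y\mid K_V)<2^{-3d}\omega(Y)\big]\le2^{-3d}3^d\le2^{-d}.
$$

Outside these two events, every $|Y_e|$ is at most $6d$. The planted tuples then give $g(X)\ge\omega(Y)/\prod_vp(K_v)$. All breakpoints are integers, so $\mathrm{Box}(X)$ contains the unit lattice cube containing $X$. Therefore
$$
g(X)\,\gamma(\mathrm{Box}(X))\ge\omega(Y)\,p(Y\mid K_V)\ge2^{-3d}\omega(Y)^2\ge\theta.
$$
Proposition 3 now gives the theorem. ∎

### A.3 Proof of Theorem 2

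#### A.3.1 The lower bound

We use the following consequence of the flow-cut theorems of [21, 22], derived in [9, Section 3]. A graph of treewidth $k$ has a set $W$ of $\Theta(k)$ vertices and a unit flow between each pair of them, such that the total flow through any vertex is $O(k\log k)$.

Let $n=\lfloor k/\log^Ck\rfloor$, with $C$ large enough that $h\le k/\log k\le d$. Map the vertices of $H_n$ to independent uniform elements of $W$. Route each edge along a random path drawn from the flow between its endpoints. Each path visits any given vertex with probability $O(\log k/k)$.

Split the edges of $H_n$ into at most $2\Delta$ matchings. Within a matching the paths are independent, and the expected number through a given vertex is $O(1)$. A Chernoff bound and a union bound give an embedding of congestion $c=O(\log d)$.

Take $w=w_2$ and $\theta=1/2$. Nonzero entries of $B$ have absolute value at least $1/d$, so at most $4d^2+1$ integers $t$ satisfy $|x+B_{ev}t|\le2d$. Hence $\zeta\le5d^2/\tau$. Since $D\le d$ and $c=O(\log d)$, taking $\tau\ge d^C$ with $C$ large makes $\varrho\le2^{-3c/\alpha}$. Proposition 2 gives
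$$
\mathbb E_t\,g(x)\le2\cdot2^{-3h}\le\theta2^{-h}.
$$
This is (b).

For (a), the event $\max_e|Z_e|\le d$ has probability at least $1-2^{-d}$ and is independent of $X_V$. On this event, each $X_e$ lies in the interval
$$
I_e=\Big\{x:\ \Big|x+\sum_vB_{ev}\lfloor X_v\rfloor\Big|\le2d\Big\}.
$$
The planted tuple makes $g_e=1$ throughout $I_e$, so the piece containing $X_e$ contains $I_e$. It follows that
$$
g(X)=\prod_vp(\lfloor X_v\rfloor)^{-1},\qquad\gamma(\mathrm{Box}(X))\ge\tfrac12\prod_vp(\lfloor X_v\rfloor).
$$
This is (a), and Proposition 3 proves (i).

#### A.3.2 The upper bound

Round $X_v$ to the nearest point $\hat X_v$ of a grid of mesh $\varepsilon/d^2$ covering $[-2d\tau/\varepsilon,2d\tau/\varepsilon]$. The grid has $M\le(2d\tau/\varepsilon)^3$ points. In (1), replace $X_v$ by $\hat X_v$ in the definition of each $X_e$.

The probability that some $X_v$ falls outside the interval is at most $\varepsilon/2$. Otherwise, the conditional mean of each $X_e$ moves by at most $\varepsilon/d$, which costs at most $\varepsilon/2d$ in total variation. The new law is thus within $\varepsilon$ of $\gamma_{B,\tau}$.

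Given $\hat X$, the coordinates of the new law are independent. Each depends only on the values of $\hat X$ on a clique of $G(B)$, namely a single vertex or the support of a row. Every clique lies in a bag of a tree decomposition of width $k$. Attach a leaf for each coordinate to such a bag, root the tree, and make it binary by duplicating bags.

Give each internal node the restriction of $\hat X$ to its bag as its state. There are at most $M^{k+1}$ states. The $\hat X_v$ are independent and each occupies a connected set of bags, so the states form a Markov tree. After deleting branches without coordinates and contracting nodes with one child, the density below a node, given the state $i$ of its parent, satisfies
$$
\varphi_{i,\mathrm{node}}=\sum_{i'}\lambda_{i,i'}\,\varphi_{i',\mathrm{left}}\,\varphi_{i',\mathrm{right}}
$$
for a stochastic matrix $\lambda$. This is the recursion that defines the MDMA in [1], which proves (ii). ∎

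### A.4 Proof of Theorem 3

Let $n=\lfloor r^{1/20}\rfloor$ and $\delta=r^{-1/20}$. Write the Gaussian of Theorem 1 as $\gamma_0=\mathcal N(0,MM^\top)$, where $M$ is square with singular values bounded above and below by positive constants. Its dimension $\ell$ satisfies $n\le\ell\le r^{1/12}$ for large $r$.

Let $L_0$ consist of the first $\ell$ rows of $L$, and write $L_S$ for the rows indexed by $S$.

#### A.4.1 Finding a hard conditional

**Proposition 4.** *With probability $1-o(1)$, there are a set $S$ of $r-\ell$ rows outside $L_0$ and an orthonormal basis $U_S\in\mathbb R^{r\times\ell}$ of $\ker L_S$ such that*
$$
\|L_0U_S-M\|_F\le\ell^{-3},\qquad L_SL_S^\top\succeq r^{-2}I.
$$

*Proof.* Arrange $2(r-\ell)$ of the remaining rows in pairs. By the Gilbert–Varshamov bound, there is a family of $2^{\Omega(r)}$ sets $S$, each containing one row of every pair, with $|S\setminus S'|\ge r/5$ for distinct members.

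For each $S$, independently choose $U_S$ uniformly among the orthonormal bases of $\ker L_S$. Given the rows outside $L_0$ and all the bases, $L_0U_S$ has independent standard normal entries. The event $\mathcal E_S=\{\|L_0U_S-M\|_F\le\ell^{-3}\}$ therefore has a fixed conditional probability $\pi$. Integrating over a cube of side $\ell^{-4}$ centered at $M$ gives $\pi\ge e^{-O(\ell^2\log\ell)}$.

Fix $S\ne S'$ and put $J=U_S^\top U_{S'}$. Given $L_{S\cap S'}$, the two bases are independent uniform frames in a space of dimension at least $r/5$. Each entry of $J$ exceeds $\ell^{-4}$ in absolute value with probability at most $2e^{-r\ell^{-8}/10}$. Hence
$$
\mathbb P\big[\|J\|>\ell^{-3}\big]\le2\ell^2e^{-\ell^4/10}=o(\pi).
$$

Given the bases, the $\ell$ rows of $(L_0U_S,L_0U_{S'})$ are independent centered Gaussians with covariance $\begin{pmatrix}I&J\\J^\top&I\end{pmatrix}$. On $\mathcal E_S\cap\mathcal E_{S'}$, their squared norms sum to $O(\ell)$. If $\|J\|\le\ell^{-3}$, their joint density there is at most $e^{O(1/\ell)}$ times the standard normal density. For any $J$, the conditional probability of $\mathcal E_S\cap\mathcal E_{S'}$ is at most $\pi$. It follows that
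$$
\mathbb P[\mathcal E_S\cap\mathcal E_{S'}]\le(1+o(1))\pi^2.
$$

The number $N$ of events $\mathcal E_S$ that occur has mean $2^{\Omega(r)}\pi\to\infty$. By Chebyshev's inequality, $N\ge\mathbb EN/2$ with probability $1-o(1)$.

Finally, the inverse Wishart mean gives $\mathbb E\operatorname{tr}(L_SL_S^\top)^{-1}=(r-\ell)/(\ell-1)\le r$. The second condition of the proposition thus fails with probability at most $1/r$, independently of $\mathcal E_S$. By Markov's inequality, with probability $1-o(1)$ it fails for fewer than $\mathbb EN/2$ of the sets counted by $N$. ∎

#### A.4.2 Conditioning the model

Fix $S$ as in Proposition 4, and assume also that $\|L_0\|\le3\sqrt r$, which holds with probability $1-o(1)$. Let $\gamma=\mathcal N(0,\tau^2LL^\top+I)$. Given the coordinates in $S$, the first $\ell$ coordinates have covariance
$$
I+\tau^2L_0(I+\tau^2L_S^\top L_S)^{-1}L_0^\top=\tau^2(L_0U_S)(L_0U_S)^\top+\Xi,\qquad\|\Xi\|\le1+9r^3.
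$$
For $\tau\ge r^2$, dividing by $\tau^2$ gives $MM^\top+O(\ell^{-3})$ in operator norm. After centering and rescaling, every such conditional law is within $L^1$ distance $O(\ell^{-2})\le\delta/4$ of $\gamma_0$.

Let $f$ $\delta$-fit $\gamma$. Integrate out all coordinates except those in $S$ and the first $\ell$, which preserves the fit. Let $\gamma_S$ be the marginal of $\gamma$ on $S$, and put $f_x=f(x,\cdot)/\gamma_S(x)$. For $x\sim\gamma_S$, we have three estimates.

- The overlap $\int\min(f_x,\gamma(\cdot\mid x))$ is at most one and has mean at least $\delta$. It is therefore at least $\delta/2$ with probability at least $\delta/2$.
- The norm $\|f_x\|_1$ has mean at most $2/\delta$. It exceeds $16/\delta^2$ with probability at most $\delta/8$.
- The factor $\gamma_S(x)^{-1}\prod_{j\in S}\sum_i|\varphi_{i,j}(x_j)|$ has mean at most $m^d$. It exceeds $8m^d/\delta$ with probability at most $\delta/8$.

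Some $x$ satisfies all three bounds. After centering and rescaling its leaves, $f_x$ $(\delta^2/8)$-fits $\gamma_0$. Its core is obtained by contracting $A$ with fixed vectors whose entries have modulus at most one, and multiplying by a scalar at most $8m^d/\delta$. Since $1/\delta\le d\le T$, it has cost $T^{O(1)}$. Theorem 1 completes the proof. ∎

### A.5 Proof of Theorem 4

#### A.5.1 Extracting shared digits

Consider arrays $y$ with one entry $y_v\in\mathbb Z_q$ for each vertex and two entries $y_{e,u},y_{e,v}\in\mathbb Z_q$ for each edge $e=uv$. Call $y$ *consistent* if $y_{e,v}=y_v$ for all incident pairs. Let $U$ be the uniform law on consistent arrays. We first approximate $U$ using the core $A$.

Put $\Lambda=\log(4d/\eta)$ and $\nu=\sqrt{32\Lambda}$, and fix a proper coloring $\chi:V\to\{0,\dots,\Delta\}$. Write
$$
(x_v/\nu)\bmod q^{\Delta+1}=o_v+q^{\chi(v)}y_v+r_v.
$$
Here $y_v$ is the base-$q$ digit in position $\chi(v)$, $r_v\in[0,\frac18)$, and the offset $o_v\in\frac18\mathbb Z$ contains the rest. For $e=uv$, round $-x_e/\nu-o_u-o_v$ to the nearest integer modulo $q^{\Delta+1}$. Let $y_{e,u}$ and $y_{e,v}$ be its digits in positions $\chi(u)$ and $\chi(v)$.

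The variable $X_v/(\nu q^{\Delta+1})$ has variance at least $\Lambda$. By Poisson summation, its density modulo one differs from $1$ by at most $2\sum_{j\ge1}e^{-2\pi^2j^2\Lambda}\le e^{-\Lambda}$. The digits of $e$ agree with those of its endpoints whenever $|Z_e|\le\nu/4$, and this fails with probability at most $2e^{-\Lambda}$. Under $\gamma_{B,\tau}$, the law of $(o,y)$ is therefore within $\ell^1$ distance $4de^{-\Lambda}=\eta$ of $\mathrm{Unif}(O)\otimes U$, where $O$ is the finite set of offset vectors.

Let $f^o(y)$ be $|O|$ times the integral of $f$ over the preimage of $(o,y)$. Averaging over $o$ shows that some $o$ satisfies
$$
\|f^o-U\|_1\le\varepsilon+\eta.
$$
Fix this $o$. The preimages are then product sets, with each factor depending only on the digits of its own coordinate. Thus $f^o$ has core $A$, and its leaves are integrals of the original leaves.

#### A.5.2 Reweighting the digits

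Let $\lambda=e^{-\beta}/2$, and write $\bar a=\mathbf 1[a\ne0]$ for $a\in\mathbb Z_q$. Define
$$
\omega_v(a)=\Big(\frac{\lambda^{-\deg v}}{q-1}\Big)^{\bar a},\qquad\omega_e(a,b)=\lambda^{\bar a+\bar b}\,\psi_e(\bar a,\bar b).
$$
Both functions are nonnegative combinations of indicators that certain arguments vanish. For $\omega_v$, this follows from $\lambda^{-\deg v}\le q-1$. For $\omega_e$, we have
$$
\omega_e(a,b)=\mu_0+\mu_1\mathbf 1[a=0]+\mu_2\mathbf 1[b=0]+\mu_3\mathbf 1[a=b=0],
$$
where
$$
\mu_0=\lambda^2\psi_e(1,1)\ge0,\qquad\mu_1=\lambda\psi_e(0,1)-\mu_0\ge0,\qquad\mu_2=\lambda\psi_e(1,0)-\mu_0\ge0,
$$
and $\mu_3=\psi_e(0,0)-\mu_0-\mu_1-\mu_2\ge e^{-\beta}-2\lambda=0$.

For $t\in\mathbb Z_q^V$, set
$$
g_t(y)=\prod_v\omega_v(y_v-t_v)\prod_{e=uv}\omega_e(y_{e,u}-t_u,\,y_{e,v}-t_v).
$$
Let $\mathcal Z=\sum_\sigma\prod_{uv}\psi_{uv}(\sigma_u,\sigma_v)$. If $y$ is consistent and $\sigma_v=\mathbf 1[y_v\ne t_v]$, the powers of $\lambda$ cancel and
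$$
g_t(y)=(q-1)^{-\sum_v\sigma_v}\prod_{uv}\psi_{uv}(\sigma_u,\sigma_v). \tag{6}
$$
Hence $\sum_tg_t(y)=\mathcal Z$ for consistent $y$. We claim that
$$
\sum_tg_t(y)\le\mathcal Z\quad\text{for every }y. \tag{7}
$$
To see this, expand $g_t(y)$ using the combinations above. Each term is a nonnegative coefficient times the indicator of a system of equations of the form $t_v=y_v$ or $t_v=y_{e,v}$. If the system leaves $j$ vertices unconstrained, it has at most $q^j$ solutions $t$, with equality when $y$ is consistent. This proves (7).

Define a linear map from functions of $y$ to functions of $\sigma$ by
$$
(\mathcal T_t\phi)(\sigma)=\frac{q^{|V|}}{\mathcal Z}\sum_{y:\ \mathbf 1[y_v\ne t_v]=\sigma_v\ \forall v}\phi(y)\,g_t(y).
$$
By (6), $\mathcal T_tU=P$ for every $t$. By (7), for uniform $t$,
$$
\mathbb E_t\|\mathcal T_tf^o-P\|_1\le\frac1{\mathcal Z}\sum_y|f^o(y)-U(y)|\sum_tg_t(y)\le\varepsilon+\eta.
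$$
Some $t$ satisfies this bound. The map $\mathcal T_t$ is a tensor product of nonnegative linear maps, one for each coordinate, so it changes only the leaves of $f^o$. The resulting leaves are the vectors $z_v(0),z_v(1)$ and $z_e$ of the theorem. ∎
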